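# Federated Posterior Pooling on Non-IID Data: The Critical Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian federated learning often fits a Gaussian posterior on each client and takes their geometric mean on the server. We ask how many clients, with $n$ samples each, can be pooled in one round before the result falls behind centralized maximum likelihood. For smooth, convex, well-specified models on non-IID data, we show that variational Gaussian posteriors tolerate $o(n^3)$ clients when the inverse temperature equals $n$. At any other fixed multiple of $n$ they tolerate, in general, only $o(n)$. No bounded, nondegenerate Gaussian summary of the local posterior improves the exponent 3. For log-densities of polynomial degree $r$, we prove that the critical number of clients is $n^{2r-1}$, by giving an algorithm and a matching lower bound.

## 1. Introduction

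In *federated learning* (FL), $K$ clients train one model from datasets that stay local and follow different distributions [1]. Zhao, Liu, Ding and Zhang [2] proposed a PAC-Bayesian scheme for this setting. Each client has its own prior and fits a Gaussian posterior by minimizing $\lambda$ times its empirical risk plus a Kullback–Leibler (KL) penalty. The server then takes the geometric means of the priors and of the posteriors.

For exact Gibbs posteriors, this aggregation reproduces the centralized Gibbs posterior [3]. A Gaussian fit, however, leaves an error on every client, and the systematic part of that error does not average out. As $K$ grows, it eventually exceeds the statistical error $(Kn)^{-1/2}$. This work determines when that happens, how the answer depends on $\lambda$, and whether another approximation of the local posterior does better.

**Related works.** Averaging local estimators attains the centralized rate for $K=O(n)$, and for $K=O(n^2)$ after a subsampling correction [4]. For weighted aggregation on non-IID data, Gu and Chen [5] proved efficiency for $K=o(n)$, and for $K=o(n^2)$ after explicit debiasing. They treat general M-estimators, and theirs is the widest range we know for such aggregation. Jackknife corrections [6] and extra communication [7] can remove more bias, but they need refits on subsets of the data or further rounds.

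Gaussian approximations underlie several methods for combining subset posteriors [8, 9]. Polynomial messages have been built from cubic Taylor expansions [10] and from fixed orthogonal expansions [11]. The closest result on variational inference is that of Katsevich and Rigollet [12], who showed that the variational Gaussian mean is within $O(n^{-2})$ of the mean of a single posterior. That posterior mean is itself biased at order $1/n$, so their bound does not settle the pooled problem.

**Our contributions.** **First**, we compute the order-$1/n$ bias of the Gaussian pool and show that it vanishes at $\lambda=n$. This gives efficiency for $K=o(n^3)$ without estimating any bias. **Additionally**, we prove a lower bound of order $n^{-r}$ for every bounded, nondegenerate rule that turns the local posterior into a log-density of degree $r$. **Finally**, we give a rule that attains this bound for every $r\ge2$. The results concern one round, fixed dimension and well-specified models. We use the learning rule of [2], with full rather than diagonal covariances, and do not use its generalization bound.

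## 2. Problem Setting

Client $k$ holds a dataset $S_k$ of $n$ independent points from $D_k$, independent of the other datasets. Its empirical risk is $\hat L_k(\theta)=\frac1n\sum_{z\in S_k}\ell(\theta,z)$ for $\theta\in\mathbb R^d$. We assume the following, for constants $B,B_2,B_3,\dots$ and a parameter $\theta^*$.

- **(A1)** $\ell(\cdot,z)$ is smooth and convex, $|\nabla\ell(\theta^*,z)|\le B$, and $|\nabla^j\ell|\le B_j$ everywhere for $j\ge2$.
- **(A2)** There is a measure $\nu_k$ such that $D_{k,\theta}=e^{-\ell(\theta,\cdot)}\nu_k$ is a probability measure for every $\theta$ in the ball $\mathcal B$ of radius $1/B$ around $\theta^*$, and $D_k=D_{k,\theta^*}$.
- **(A3)** $H_k=\mathbb E_{D_k}\nabla^2\ell(\theta^*,z)\succeq I/B$.

The measures $\nu_k$ are unknown and may all differ. An example is logistic regression with bounded, nondegenerate features whose distribution depends on the client. Differentiating $\int e^{-\ell}d\nu_k=1$ shows that, under $D_{k,\theta}$,

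$$\mathbb E\nabla\ell(\theta,z)=0,\qquad \operatorname{Cov}\nabla\ell(\theta,z)=\mathbb E\nabla^2\ell(\theta,z).\tag{1}$$

We let $n\to\infty$ with $K\le n^B$. Constants $c,C$ and those in $O(\cdot)$ depend only on $d$, the degree $r\ge2$ and the constants above, unless stated otherwise. Put

$$\bar H=\frac1K\sum_kH_k,\qquad \Delta=-\bar H^{-1}\frac1K\sum_k\nabla\hat L_k(\theta^*).$$

The vector $\Delta$ is the leading error of centralized maximum likelihood, and its covariance is $(Kn\bar H)^{-1}$. An estimator is *efficient* if $\hat\theta-\theta^*=\Delta+o_P((Kn)^{-1/2})$.

**Gaussian pooling.** Client $k$ has a prior $P_k=\mathcal N(a_k,\Lambda_k^{-1})$ with $|a_k-\theta^*|\le B$ and $0\prec\Lambda_k\preceq BI$. Its posterior $Q_k=\mathcal N(m_k,\Sigma_k)$ minimizes

$$\lambda\,\mathbb E_Q\hat L_k+D_{KL}(Q\|P_k)$$

over Gaussians. With uniform aggregation weights, this is the objective of [2] after rescaling $\lambda$. The server forms $\bar P\propto\prod_kP_k^{1/K}$ and $\bar Q\propto\prod_kQ_k^{1/K}$, and outputs the maximizer $\hat\theta$ of $d\bar Q/d\bar P$. Equivalently, $\hat\theta$ minimizes

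$$\bar s=\frac1K\sum_ks_k,\qquad s_k=-\frac1\lambda\log\frac{dQ_k}{dP_k}.$$

Here each *message* $s_k$ is a quadratic polynomial, so $r=2$. Geometric pooling averages messages of any degree $r$ in the same way.

**Typical datasets.** For a fixed client, let $\mathbb E_\theta$ denote expectation under $D_{k,\theta}$, and set

$$A_j(\theta)=\mathbb E_\theta\nabla^j\ell(\theta,z),\qquad Z_j(\theta)=\sqrt n\,\big(\nabla^j\hat L_k(\theta)-A_j(\theta)\big).$$

A dataset is *typical at $\theta$* if $|Z_j(\theta)|<\log n$ for $1\le j\le2r+1$. By Hoeffding's inequality, the $Z_j$ have bounded moments of every order, and atypical datasets have *negligible* probability, meaning smaller than every power of $n$. Hence all clients are typical at $\theta^*$ with probability tending to one. Restricting to typical datasets changes the mean of a polynomially bounded quantity negligibly. Square brackets after a tensor denote contraction.

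## 3. Main theorems

We first expand the error of the Gaussian pool, and then show that its order cannot be improved.

**Theorem 1 (Error of the Gaussian pool).** *Let $\lambda\ge n/B$ and $T_k=\mathbb E_{D_k}\nabla^3\ell(\theta^*,z)$. Then*

$$\hat\theta-\theta^*=\Delta+\Big(\frac1n-\frac1\lambda\Big)b+O_P\Big(\frac1{n^2}+\frac1{n\sqrt K}\Big),\qquad b=\frac{\bar H^{-1}}{2K}\sum_kT_k[H_k^{-1}].$$

*Proof.* Take $\theta^*=0$, fix a client with a typical dataset, and drop its index. Write $G_j=\nabla^j\hat L(0)$ and $\omega=n^{-1/2}(1+\sum_{j\le4}|Z_j|)$, so that $\omega=o(1)$.

The objective is strictly convex and coercive in $(m,\Sigma^{1/2})$. With $\hat g=\mathbb E_Q\nabla\hat L$ and $\hat H=\mathbb E_Q\nabla^2\hat L$, its minimizer satisfies the stationarity equations [13]

$$\lambda\hat g+\Lambda(m-a)=0,\qquad \Sigma^{-1}=\lambda\hat H+\Lambda.\tag{2}$$

Since $\lambda\nabla s(\theta)=\Sigma^{-1}(\theta-m)-\Lambda(\theta-a)$, they give

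$$\nabla s(\theta)=\hat g+\hat H(\theta-m).\tag{3}$$

*Step 1: localization.* Let $\rho^2=\mathbb E_Q|\theta|^2$. Gaussian integration by parts and (2) give

$$\mathbb E_Q[\nabla\hat L(\theta)\cdot\theta]=\hat g\cdot m+\operatorname{tr}(\hat H\Sigma)\le\frac{a^\top\Lambda a/4+d}{\lambda}\le C\omega^2.$$

The function $\hat L$ is convex, and $\nabla^2\hat L\succeq cI$ on a fixed ball around $0$. Hence $(\nabla\hat L(\theta)-G_1)\cdot\theta\ge c\min(|\theta|^2,|\theta|)$.

Because $\mathbb E_Q|\theta|^4\le3\rho^4$, the Paley–Zygmund inequality gives $Q(|\theta|\ge\rho/2)\ge3/16$. Therefore $c\min(\rho^2,\rho)\le C\omega^2+\omega\rho$. As $\omega=o(1)$, this forces $\rho\le C\omega$.

*Step 2: expansion.* By (3), $\nabla s(0)=\mathbb E_Q[\nabla\hat L(\theta)-\nabla^2\hat L(\theta)m]$. Taylor expansion at $0$ yields

$$\nabla s(0)=G_1+\tfrac12G_3[\Sigma-mm^\top]-\tfrac13G_4[m,m,m]+O(\omega^4).\tag{4}$$

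Give weight 1 to each entry of $G_j-A_j$ and weight 2 to $1/\lambda$. Let $R_i$ denote any polynomial in these variables that is homogeneous of weight $i$ and has bounded deterministic coefficients. Then $R_i=O(\omega^i)$. The first equation in (2) reads

$$G_1+G_2m+\tfrac12G_3[\Sigma+mm^\top]-\Lambda a/\lambda=O(\omega^3),\tag{5}$$

so $m=-H^{-1}G_1+O(\omega^2)$. Consequently

$$\hat H=G_2+G_3[m]+O(\omega^2)=H+R_1+O(\omega^2).$$

The second equation in (2) now gives $\Sigma=H^{-1}/\lambda+R_3+O(\omega^4)$. Returning to (5), we get $m=-H^{-1}G_1+R_2+O(\omega^3)$. Substitution in (4) gives

$$\nabla s(0)-G_1=\tfrac12T\big[H^{-1}/\lambda-H^{-1}G_1G_1^\top H^{-1}\big]+R_3+O(\omega^4).$$

*Step 3: averaging.* Each monomial of $R_3$ is either a product of three centered sample means or $1/\lambda$ times one such mean. Thus $\mathbb ER_3=O(n^{-2})$. By (1), $\mathbb EG_1G_1^\top=H/n$.

It follows that $\nabla s(0)-G_1$, restricted to typical datasets, has second moment $O(n^{-2})$ and mean

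$$\tfrac12\Big(\frac1\lambda-\frac1n\Big)T[H^{-1}]+O(n^{-2}).$$

Under the same restriction, $\hat H-H$ has mean and second moment $O(1/n)$. Independence across clients gives

$$\nabla\bar s(0)=-\bar H\Big(\Delta+\Big(\frac1n-\frac1\lambda\Big)b\Big)+O_P\Big(\frac1{n^2}+\frac1{n\sqrt K}\Big),$$

$$\nabla^2\bar s=\bar H+O_P\Big(\frac1n+\frac1{\sqrt{Kn}}\Big).$$

The theorem follows from $\hat\theta=-(\nabla^2\bar s)^{-1}\nabla\bar s(0)$. ∎

The bias has two sources, both visible in (4): the **sampling error** $mm^\top$ and the **posterior spread** $\Sigma$. They cancel on average when the posterior reports its own error correctly.

**Corollary 1 (The critical temperature).** *If $\lambda=n$, then $\hat\theta$ is efficient whenever $K=o(n^3)$. If $|1-n/\lambda|$ and $|b|$ are bounded away from zero, then $\hat\theta$ is efficient if and only if $K=o(n)$. Both statements also hold for the mean of $\bar Q$ when $\max_k\|\Lambda_k\|=O(1/n)$.*

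*Proof.* Multiply the expansion by $\sqrt{Kn}$. The remainder becomes $O_P(\sqrt{K/n^3}+n^{-1/2})$, and the bias term has norm $|1-n/\lambda|\,|b|\sqrt{K/n}$. This proves the first two statements.

With $\bar\Lambda=\frac1K\sum_k\Lambda_k$, the mean of $\bar Q$ differs from $\hat\theta$ by

$$(\lambda\nabla^2\bar s+\bar\Lambda)^{-1}\frac1K\sum_k\Lambda_k(a_k-\hat\theta).$$

Under the last hypothesis this is $O_P(n^{-2})$. ∎

We next allow any approximation of the local posterior. A *rule of degree $r$* maps the function $\hat L_k$ to a polynomial $s_k$ of degree at most $r$. It may depend on $k$, $K$, $n$ and private randomness. Every Gibbs posterior is determined by $\hat L_k$ and the prior. The definition therefore includes Laplace, Taylor, variational and moment-matching approximations at any temperature.

For $d=1$, call a rule *$M$-regular* if, for every dataset, the nonconstant coefficients of $s_k$ are bounded by $M$ and $s_k''\ge1/M$ at the minimizer of $\hat L_k$.

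**Theorem 2 (Limit of posterior pooling).** *For each $r\ge2$ there are a loss with $d=1$ and a class $\mathcal D$ of distributions, satisfying (A1)–(A3) with common constants, for which the following holds. For every $M$ there is $c>0$ such that, whenever $n\ge1/c$, $K\ge n^r$ and the clients use $M$-regular rules of degree $r$, some choice $D_1=\dots=D_K\in\mathcal D$ satisfies*

$$\mathbb P\big\{\bar s\text{ has no stationary point within }cn^{-r}\text{ of }\theta^*\big\}\ge c.$$

*Proof.* Constants in this proof may depend on $M$.

*Step 1: the model.* A data point is a string $z=(v_1,\dots,v_{r+1})$ over the alphabet $\{-1,1,2,\dots,r+1\}$. Let $\ell(\theta,z)=\sum_if(\theta v_i)$, where $f(t)=-\log(1+t)$ for $|t|\le2/3$. Extend $f$ smoothly so that $f''\ge c$ and each derivative of order at least two is bounded. Then (A1) and (A3) hold.

Describe a probability vector $q$ on the alphabet by $x=q(1)$ and $y_v=q(v)$ for $2\le v\le r+1$. The score equation $\sum_vq(v)\frac{v}{1+\theta v}=0$ is equivalent to

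$$x=\frac{1+\theta}2\Big(1-\sum_{v\ge2}\frac{(v+1)y_v}{1+\theta v}\Big).$$

Its derivative in $\theta$ is

$$J:=\frac{\partial x}{\partial\theta}=\frac12\Big(1+\sum_{v\ge2}\frac{(v^2-1)y_v}{(1+\theta v)^2}\Big)>0.$$

Let $U=\{|\theta|<\frac1{2r+2}\}\times(y_0,2y_0)^r$, with $y_0$ so small that all entries of $q$ are bounded away from zero. Then $(\theta,y)\in U$ are smooth coordinates on an open set of probability vectors. In these coordinates $\partial q/\partial\theta=J\eta$, where $\eta=\delta_1-\delta_{-1}$. Put $\xi_v=\partial q/\partial y_v$.

The class $\mathcal D$ consists of the distributions

$$D=q^{\otimes(r+1)}+t\;q^{\otimes(r-j)}\otimes\eta^{\otimes j}\otimes\xi_v,\tag{6}$$

where $(\theta,y)\in U$, $1\le j\le r$, $2\le v\le r+1$ and $0\le t\le t_0$. The constant $t_0$ is small enough that $D\ge0$.

For $\theta'$ near $\theta$,

$$e^{\ell(\theta,z)-\ell(\theta',z)}=\prod_i\Big(1+(\theta'-\theta)\frac{v_i}{1+\theta v_i}\Big).$$

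Each factor integrates to 1 against $q$ and, on differentiating in $y_v$, to 0 against $\xi_v$. So the product integrates to 1 against $D$, and (A2) holds with $\theta^*=\theta$.

*Step 2: reduction to one client.* We claim that, for large $n$, every deterministic $M$-regular rule satisfies

$$\sup_{D\in\mathcal D}\big|\mathbb E_Ds'(\theta^*)\big|\ge cn^{-r}.\tag{7}$$

To deduce the theorem, apply (7) to the average of the rules over clients and private randomness, which is again $M$-regular. For some $D$, the sum $X=\sum_ks_k'(\theta^*)$ then has $|\mathbb EX|\ge cKn^{-r}\ge c$.

The summands are independent and bounded, so $\mathbb EX^4\le C((\mathbb EX^2)^2+\mathbb EX^2)\le C'(\mathbb EX^2)^2$. By Paley–Zygmund, $|\bar s'(\theta^*)|\ge cn^{-r}$ with probability at least $c$. Since $\bar s''$ is bounded near $\theta^*$, the theorem follows.

*Step 3: small bias implies differential equations.* Suppose (7) fails, so that the supremum is $o(n^{-r})$ along a sequence of rules with $n\to\infty$. Like $\hat L$, the message is a symmetric function of all $N=(r+1)n$ symbols. Define

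$$\Psi_n(\tau,q)=\mathbb E_{q^{\otimes N}}s'(\tau).$$

This is a polynomial of degree less than $r$ in $\tau$, with coefficients bounded on $U$. Along a subsequence, they converge weak-* in $L^\infty(U)$ to the coefficients of some $\Psi$.

Expanding the $n$th tensor power of (6) and using symmetry gives $\mathbb E_Ds'(\theta)=\sum_{i=0}^n\alpha_it^i$. With $h=i(j+1)$,

$$\alpha_i=\binom ni\int s'(\theta)\,d\big(\xi_v^{\otimes i}\otimes\eta^{\otimes ij}\otimes q^{\otimes(N-h)}\big)=\binom ni\frac{(N-h)!}{N!}\,\partial_{\xi_v}^i\partial_\eta^{ij}\Psi_n\Big|_{\tau=\theta}.$$

The directional derivatives act on $q$, with $\tau$ and the directions held fixed. We need two estimates.

First, integration by parts against a test function $\varphi\in C_c^\infty(U)$ gives, for fixed $i$,

$$\int\varphi\,\alpha_i=O_{\varphi,i}(n^{-ij}).\tag{8}$$

Second, the integral defining $\alpha_i$ is the inner product in $L^2(q^{\otimes N})$ of $s'(\theta)$ with a product of $h$ bounded mean-zero functions, each $\xi_v/q$ or $\eta/q$, of distinct symbols. Placing them on different $h$-subsets of the symbols gives orthogonal functions with the same inner product. Bessel's inequality and $\binom Nh\ge\binom ni^{j+1}$ give a constant $\kappa$ such that

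$$|\alpha_i|\le C\kappa^i\binom ni^{(1-j)/2}\quad\text{on }U,\text{ for all }i.\tag{9}$$

Choose $t=n^{-1/2}$ if $j=1$, and $t=\min(t_0,\frac1{2\kappa})$ if $j\ge2$. In both cases (9) gives $\sum_{i>2r}|\alpha_i|t^i=O(n^{-r-1/2})$. Taking $t=0$ in (6) shows that $\alpha_0=o(n^{-r})$. Hence $\sum_{i=1}^{2r}\alpha_it^i=o(n^{-r})$ uniformly on $U$.

Multiply by $n^j/t=O(n^r)$ and apply (8) to the terms with $i\ge2$. This shows that $n^j\alpha_1\to0$ as a distribution. Therefore, as distributions on $U$,

$$\Psi|_{\tau=\theta}=0,\qquad \partial_{\xi_v}\partial_\eta^j\Psi|_{\tau=\theta}=0\quad\text{for }1\le j\le r\text{ and all }v.\tag{10}$$

*Step 4: the equations force zero curvature.* Let $F_{i,j}=\partial_\tau^i\partial_\eta^j\Psi|_{\tau=\theta}$ and $g_j=F_{0,j}$. In the coordinates $(\theta,y)$, (10) says that $g_0=0$ and $\partial_{y_v}g_j=0$ for $j\le r$. The chain rule gives

$$F_{i+1,j}=\partial_\theta F_{i,j}-JF_{i,j+1}.$$

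By induction on $i\ge1$, $F_{i,j}$ is a linear combination of $\theta$-derivatives of $g_j,\dots,g_{j+i}$, with coefficients polynomial in $J,\dots,\partial_\theta^{i-1}J$. Moreover, $\partial_\theta^{i-1}J$ occurs only in the term $-g_{j+1}\partial_\theta^{i-1}J$.

For $0\le i<r$, the $y$-gradient of $\partial_\theta^iJ$ is a nonzero multiple of the vector

$$\Big(\frac{v^2-1}{(1+\theta v)^2}\Big(\frac v{1+\theta v}\Big)^i\Big)_{v=2}^{r+1}.$$

These $r$ vectors are linearly independent, by the Vandermonde determinant. So there is a smooth field $Y=\sum_vw_v(\theta)\partial_{y_v}$ with $Y\partial_\theta^iJ=0$ for $i<r-1$ and $Y\partial_\theta^{r-1}J=1$. It satisfies $YF_{r,0}=-g_1$.

Now $F_{r,0}=0$, because $\Psi$ has degree less than $r$ in $\tau$. Thus $g_1=0$, and $F_{1,0}=\partial_\theta g_0-Jg_1=0$.

On the other hand, $F_{1,0}$ is the weak-* limit of $\mathbb E_{q^{\otimes N}}s''(\theta)$. By strong convexity, the minimizer of $\hat L$ is bounded and converges to $\theta$ in probability. Regularity then gives $F_{1,0}\ge1/M$, a contradiction. ∎

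Pooling therefore loses the centralized rate once $K/n^{2r-1}\to\infty$. In this example every $\hat L_k$ is uniformly strongly convex, so (2) and (3) show that the variational rule is regular. Thus the exponent 3 in Corollary 1 is exact, and no regular Gaussian rule improves it. Theorem 2 does not restrict servers that combine the messages by means other than pooling.

## 4. Posterior projection: Attain the limit

The following one-round rule attains the bound of Theorem 2 for every $r\ge2$.

**Phase 1 (Project the local risk).** Client $k$ forms the posterior $\pi_k\propto e^{-n\hat L_k}$. It sends the polynomial $s_k$ of degree at most $r$ that minimizes

$$\mathbb E_{\theta\sim\pi_k}\big(s(\theta)-\hat L_k(\theta)\big)^2.$$

This is a linear least-squares problem with $\binom{d+r}{r}$ coefficients. The client sends zero if $\pi_k$ is improper. Client 1 also sends a minimizer $\tilde\theta$ of $\hat L_1$.

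**Phase 2 (Pool the messages).** The server outputs a minimizer $\hat\theta$ of $\bar s$ over the ball of radius $n^{-1/2}\log^2n$ around $\tilde\theta$.

**Theorem 3 (Error of posterior projection).** *This estimator satisfies*

$$\hat\theta-\theta^*=\Delta+o_P\big((Kn)^{-1/2}\big)+O_P(n^{-r}).$$

*In particular, it is efficient whenever $K=o(n^{2r-1})$.*

The proof combines two classical devices. We identify a frequentist expansion by integrating over the true parameter, following Bickel and Ghosh [14]. We then use orthogonality to obtain a product of two approximation errors, as in the Aubin–Nitsche argument for finite elements [15].

*Proof.* Fix a client and drop its index. Write $\varepsilon=n^{-1/2}$, and let $\tilde O$ hide powers of $\log n$. Since $A_2$ is Lipschitz, $A_2\succeq I/(2B)$ on a concentric open ball $\mathcal B'\subset\mathcal B$ of fixed radius, at most half that of $\mathcal B$.

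*Step 1: Laplace expansion.* Let the dataset be typical at $\theta\in\mathcal B'$, and set

$$V(x)=n\big(\hat L(\theta+\varepsilon x)-\hat L(\theta)\big),\qquad W(x)=n\big(s(\theta+\varepsilon x)-\hat L(\theta)\big).$$

By (1), $A_1=0$. For $|x|\le\log^2n$, Taylor's theorem gives

$$V=\sum_{j=0}^{2r-1}\varepsilon^jV_j+\tilde O(\varepsilon^{2r}),\qquad V_j=\frac{Z_{j+1}[x^{\otimes(j+1)}]}{(j+1)!}+\frac{A_{j+2}[x^{\otimes(j+2)}]}{(j+2)!}.$$

On the boundary of this ball, $V\ge c\log^4n$. Outside it, convexity and (A1) give $c|x|\log^2n\le V(x)\le C|x|^2$, and the same holds for $V_0$. So $\pi$ is proper, the exterior contributes negligibly to the integrals below, and $x$ has moments $\tilde O(1)$ under $\pi$.

The polynomial $W$ is the projection of $V$ in $L^2(e^{-V})$. Write its normal equations in the basis of monomials in $x+A_2^{-1}Z_1$, divide by $\int e^{-V_0}$, and expand $e^{V_0-V}$ in powers of $\varepsilon$. Each coefficient is the mean of a polynomial in $(x,Z)$ under $\mathcal N(-A_2^{-1}Z_1,A_2^{-1})$, hence a polynomial in $Z$.

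The leading Gram matrix does not depend on $Z$ and has a bounded inverse. A Neumann series therefore gives, coefficient by coefficient,

$$W=V_0+\sum_{j=1}^{2r-1}\varepsilon^jW_j+\tilde O(\varepsilon^{2r}).\tag{11}$$

The leading term is $V_0$ because $V_0$ is quadratic. Each $W_j$ is a polynomial in $(x,Z)$ whose coefficients are independent of $n$, bounded, and continuous in $\theta$.

*Step 2: expansion of the bias.* Define

$$\beta_n(\theta)=\mathbb E_\theta\big[\mathbf 1\{\text{typical at }\theta\}\,\nabla(s-\hat L)(\theta)\big].$$

We have $\nabla(s-\hat L)(\theta)=\varepsilon(\nabla W(0)-Z_1)$. The array $Z$ is centered, and its cumulants of order $i\ge2$ are $\varepsilon^{i-2}$ times those of a single observation. So its moments are polynomials in $\varepsilon$. By (11), uniformly on $\mathcal B'$,

$$\beta_n(\theta)=\sum_{j<2r}\beta^{(j)}(\theta)\,\varepsilon^j+O(\varepsilon^{2r}).\tag{12}$$

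The functions $\beta^{(j)}$ are continuous and independent of $n$, and the remainder constant is the same for all clients.

*Step 3: the coefficients vanish.* Keep the client's model fixed and let $\varphi\in C_c^\infty(\mathcal B';\mathbb R^d)$. Constants in this step may depend on $\varphi$.

Let $\mathcal T$ be the set of datasets that are typical at some point of $\mathcal B'$. On $\mathcal T$, (11) bounds $\nabla(s-\hat L)$ by a power of $n$ throughout $\mathcal B'$. Replacing the indicator in $\beta_n$ by $\mathbf 1_{\mathcal T}$ thus has a negligible effect. By (A2), Fubini's theorem and integration by parts, up to a negligible error,

$$\begin{aligned}\int\varphi\cdot\beta_n\,d\theta&=\int_{\mathcal T}\int\varphi\cdot\nabla(s-\hat L)\,e^{-n\hat L}\,d\theta\,d\nu^{\otimes n}\\&=n\int_{\mathcal T}\mathbb E_\pi\big[(s-\hat L)\,g\big]\Big(\int e^{-n\hat L}d\theta\Big)d\nu^{\otimes n},\end{aligned}\tag{13}$$

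where $g=\varphi\cdot\nabla\hat L-n^{-1}\operatorname{div}\varphi$.

Suppose the dataset is typical at $\theta_1$. Both $\hat L$ and $g$ have bounded derivatives of order $r+1$. By Step 1, each is within $\tilde O(\varepsilon^{r+1})$ in $L^2(\pi)$ of its degree-$r$ Taylor polynomial at $\theta_1$. In particular, $\|s-\hat L\|_{L^2(\pi)}=\tilde O(\varepsilon^{r+1})$.

The residual $s-\hat L$ is orthogonal to the Taylor polynomial of $g$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E_\pi[(s-\hat L)g]=\tilde O(\varepsilon^{2r+2}).$$

Also, $\pi(\mathcal B)\ge1/2$ on $\mathcal T$, so (A2) gives

$$\int_{\mathcal T}\int e^{-n\hat L}\,d\theta\,d\nu^{\otimes n}\le2\int_{\mathcal B}\int e^{-n\hat L}\,d\nu^{\otimes n}\,d\theta=2\operatorname{vol}(\mathcal B).$$

Hence (13) is $\tilde O(\varepsilon^{2r})$. Comparison with (12) gives $\int\varphi\cdot\beta^{(j)}=0$ for all $j<2r$ and all $\varphi$. By continuity, these $\beta^{(j)}$ vanish identically. Thus $\beta_n(\theta^*)=O(n^{-r})$, uniformly over clients.

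*Step 4: pooling.* By (11), $\nabla(s_k-\hat L_k)(\theta^*)$ has second moment $O(n^{-2})$ when restricted to typical datasets. Step 3 and independence give

$$\nabla\bar s(\theta^*)=-\bar H\Delta+O_P\Big(n^{-r}+\frac1{n\sqrt K}\Big).$$

When all clients are typical, both $|\tilde\theta-\theta^*|$ and $|\nabla\bar s(\theta^*)|$ are $O(\varepsilon\log n)$. By (11), $\nabla^2\bar s=\bar H+o(1)$ throughout the server's ball. The minimizer is therefore interior, and $\hat\theta-\theta^*=-(\bar H+o(1))^{-1}\nabla\bar s(\theta^*)$. The theorem follows. ∎

**Link with the lower bound.** In the example of Theorem 2, every $\pi_k$ is uniformly strongly log-concave after rescaling by $\sqrt n$ around its mode, and its rescaled density is bounded below on $[-1,1]$. The message is within $O(n^{-(r+1)/2})$ in $L^2(\pi_k)$ of the Taylor polynomial of $\hat L_k$ at the mode, so their coefficients differ by $O(n^{-1/2})$. Posterior projection is thus regular for large $n$, and Theorems 2 and 3 identify $n^{2r-1}$ as the critical number of clients.

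## 5. Evaluation

We illustrate the results by exact calculation for exponential observations with rate $e^\theta$, where $\ell(\theta,z)=ze^\theta-\theta$. This loss violates the boundedness in (A1), so the calculation is an independent check rather than an application of the theorems.

### 5.1 Different temperatures

Let $\bar z_k$ be the local sample mean and take flat priors. Equations (2) give $\Sigma_k=1/\lambda$ and $m_k=-\log\bar z_k-\frac1{2\lambda}$. With $\psi$ the digamma function,

$$\mathbb E\hat\theta-\theta^*=\log n-\psi(n)-\frac1{2\lambda}=\frac12\Big(\frac1n-\frac1\lambda\Big)+\frac1{12n^2}+O(n^{-4}),$$

and $\operatorname{Var}\hat\theta=\psi'(n)/K$. This agrees with Theorem 1, since $H_k=T_k=1$. Table 1 reports the number of clients at which the squared bias reaches the variance.

**Table 1.** Number of clients at which squared bias equals variance, rounded.

| $n$ | $\lambda=n/2$ | $\lambda=n$ | $\lambda=2n$ | $\lambda\to\infty$ (Laplace) |
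|---|---|---|---|---|
| 5 | 24 | $2.0\times10^4$ | 78 | 21 |
| 10 | 44 | $1.5\times10^5$ | 158 | 41 |
| 20 | 83 | $1.2\times10^6$ | 317 | 81 |

### 5.2 Projection and Taylor expansion

Put $u=\theta+\log\bar z$, so that $\hat L=e^u-u$ up to a constant. The posterior law of $u$ equals the sampling law of $\theta^*+\log\bar z$. Also, $\hat L'-\hat L$ is affine in $u$. For posterior projection, integration by parts and orthogonality therefore give

$$\mathbb E\,s'(\theta^*)=n\,\mathbb E_\pi\big[(s-\hat L)\hat L'\big]=-n\,\|s-\hat L\|^2_{L^2(\pi)}=O(n^{-r}).$$

For the Taylor polynomial of even degree $r$ at the local minimizer, the gradient error is $\sum_{j<r}u^j/j!-e^u$. It has constant sign, and $\sqrt n\,u$ is asymptotically standard normal, so its mean has magnitude at least $cn^{-r/2}$. With messages of the same size, posterior projection doubles the exponent of the bias.

## References

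[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[2] Z. Zhao, Y. Liu, W. Ding, and X.-P. Zhang, "Federated PAC-Bayesian learning on non-IID data," arXiv:2309.06683, 2023.

[3] Y. Bermudez, S. M. Perlaza, and I. Esnaola, "Equivalence between nested Gibbs measures and log-linear combinations of Gibbs measures," arXiv:2609.19988, 2026.

[4] Y. Zhang, J. C. Duchi, and M. J. Wainwright, "Communication-efficient algorithms for statistical optimization," *Journal of Machine Learning Research*, vol. 14, 2013.

[5] J. Gu and S. X. Chen, "Weighted distributed estimation under heterogeneity," arXiv:2209.06482, 2022.

[6] W. R. Schucany, H. L. Gray, and D. B. Owen, "On bias reduction in estimation," *Journal of the American Statistical Association*, vol. 66, 1971.

[7] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *Journal of the American Statistical Association*, vol. 114, 2019.

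[8] W. Neiswanger, C. Wang, and E. P. Xing, "Asymptotically exact, embarrassingly parallel MCMC," *UAI*, 2014.

[9] S. L. Scott, A. W. Blocker, F. V. Bonassi, H. A. Chipman, E. I. George, and R. E. McCulloch, "Bayes and big data: The consensus Monte Carlo algorithm," *International Journal of Management Science and Engineering Management*, vol. 11, 2016.

[10] L. Montagnani, A. C. C. Coolen, and M. A. Jonker, "An accurate and single-communication federated inference algorithm," arXiv:2608.27063, 2026.

[11] J. H. Huggins, R. P. Adams, and T. Broderick, "PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference," *NeurIPS*, 2017.

[12] A. Katsevich and P. Rigollet, "On the approximation accuracy of Gaussian variational inference," arXiv:2301.02168, 2023.

[13] M. Opper and C. Archambeau, "The variational Gaussian approximation revisited," *Neural Computation*, vol. 21, 2009.

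[14] P. J. Bickel and J. K. Ghosh, "A decomposition for the likelihood ratio statistic and the Bartlett correction: A Bayesian argument," *Annals of Statistics*, vol. 18, 1990.

[15] P. G. Ciarlet, *The Finite Element Method for Elliptic Problems*, North-Holland, 1978.
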